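# Testing-Based Forward Model Selection at the Bonferroni Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives fit and sparsity bounds for Testing-Based Forward Model Selection (TBFMS) when the tests are corrected only for the number of covariates, and not for the number of possible working models. With heteroskedasticity-robust $t$-tests, any fixed multiple larger than one of the Bonferroni critical value yields the Lasso rate and a model of size $O(s)$, where $s$ is the sparsity. No irrepresentability-type condition is needed. The Bonferroni value itself works if sparse eigenvalues are bounded at an order growing faster than $s\Lambda^2$, where $\Lambda=\log(p/\alpha)/\log(s/\alpha)$ for $p$ covariates and level $\alpha$. This order is sharp. The matching example gives a negative answer to a question of Kozbur (2020).

**Keywords:** forward regression, multiple testing, heteroskedasticity, sparsity.

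## 1. Introduction

This paper studies how large the critical values in forward selection must be. TBFMS builds a linear regression one covariate at a time. It tests each excluded covariate against the working model, admits the best significant one, and stops when none is significant. The obvious implementation compares robust $t$-statistics with the Bonferroni value $\Phi^{-1}(1-\alpha/p)$. That value accounts for the $p$ candidates, but ignores the fact that the working model was chosen from the same data.

The closest earlier work is Kozbur (2020), whose statements are cited here with the prefix K and numbered as in the arXiv version. Theorem K4 bounds fit and model size for tests that control size simultaneously over all small working models. Theorem K5 applies this to heteroskedastic data in two steps. It multiplies the Bonferroni value by a constant $c_\tau>1$ and a data-dependent factor $\hat\tau_{jS}$. It then controls $\hat\tau_{jS}$ by assuming that regressions of covariates on one another have coefficients of bounded $\ell_1$ norm. The unadjusted tests generally do better in Kozbur's simulations, and Section 4.2 of that paper leaves open whether they attain the same rates.

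There are three contributions.

1. Theorem 2 replaces simultaneous size control by a condition that can be checked from the $p$ marginal scores. It retains the orders of the sparsity and prediction bounds.
2. Theorem 3 removes both $\hat\tau_{jS}$ and the $\ell_1$ assumption from Theorem K5, weakens its growth condition, and allows $c_\tau=1$.
3. Theorem 4 shows that the eigenvalue order required when $c_\tau=1$ is sharp. In particular, the unadjusted tests can fail under the hypotheses of Theorem K5.

Other analyses address different questions. Zhang (2011), Livshitz and Temlyakov (2014) and Somani et al. (2018) show that greedy methods fit well after $O(s)$ steps, but do not show that a given test stops them there. Davies and Dümbgen (2022) analyze a Bonferroni-like rule with homoskedastic Gaussian errors and signals that dominate their competitors. Kapetanios, Sarafidis and Ventouri (2026) prove exact recovery under signal strength and dominance conditions, with a sufficiently inflated critical value. No lower bound on signal strength is used here. For Lasso, penalties just above the Bonferroni level were justified by Belloni et al. (2012), whose use of self-normalized sums is followed below.

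The main tool, Theorem 1, counts the models that a forward path can reach. Its proof combines three classical devices: encoding a set through membership questions (Kleitman and Winston, 1982), the perceptron mistake bound (Novikoff, 1962), and the dyadic decomposition behind the Rademacher–Menshov inequality. Controlling adaptivity through description length is also familiar from Dwork et al. (2015).

## 2. Precursor: Counting the Models Reached by Forward Selection

### 2.1. Framework

The data satisfy
$$y_i=x_i'\theta_0+a_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with nonrandom covariates $x_i\in\mathbb R^p$, nonrandom approximation errors $a_i$, and random disturbances $\varepsilon_i$. Let $S_0=\operatorname{supp}(\theta_0)$ and $s=\max\{|S_0|,1\}$. Write $\mathbb E_n$ for the sample mean and normalize $\mathbb E_n[x_{ij}^2]=1$. Let $\varphi_{\min}(K)$ and $\varphi_{\max}(K)$ be the extreme eigenvalues over principal submatrices of $G=\mathbb E_n[x_ix_i']$ of order at most $K$.

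Define the unit vectors $X_j=n^{-1/2}(x_{1j},\dots,x_{nj})'$, and put
$$f=(x_i'\theta_0)_{i\le n},\qquad \mu=f+a,\qquad \bar\varepsilon=a+\varepsilon.$$
Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{X_j:j\in S\}$, and let $Q_S=I-P_S$. The residual from model $S$ is
$$Q_Sy=\varepsilon+v_S,\qquad v_S=\mu-P_Sy.$$
Unmarked norms are Euclidean.

### 2.2. Formal Analysis

The working model affects the score of covariate $j$ through the overlap $\|P_SX_j\|$ and the shift $X_j'v_S$. The following definition describes paths on which nearly every late selection has a large overlap or a large shift.

**Definition 1** (*Reachable Sets*). Fix integers $0\le k_0<k$ and numbers $\delta\in(0,1]$ and $\gamma,R>0$. A set $A$ of $k$ covariates is *reachable* if there are an ordering $j_1,\dots,j_k$ of $A$ and some $y\in\mathbb R^n$ such that, with $A_m=\{j_1,\dots,j_m\}$ and $v_m=\mu-P_{A_m}y$:

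1. $\|P_A(y-\mu)\|\le R$, $\|v_k-v_{k_0}\|\le R$, and $\|v_m\|\le R$ for $k_0\le m\le k$.
2. Apart from at most $s$ *exceptional* values, every $m$ with $k_0\le m<k$ has $\|P_{A_m}X_{j_{m+1}}\|>\delta$ or $|X_{j_{m+1}}'v_m|>\gamma$.

The family of reachable sets is nonrandom.

**Theorem 1.** *Let $k\ge\max\{s,8\}$ and $L=1+\lfloor\log_2k\rfloor$. Suppose $\varphi_{\max}(K)\le B$ for an integer*
$$K\ge\max\left\{\frac{4Bk}{\delta^2},\ \frac{72BkR^2}{s\gamma^2}\right\}.$$
*Then there are at most $(2p)^{k_0+4s}(33KL^2/k)^k$ reachable sets.*

Thus only $k_0+4s$ factors depend on $p$. In the application, the remaining factor costs $O(\log\log(p/\alpha))$ per step on the logarithmic scale.

## 3. Testing-Based Selection under Marginal Size Control

### 3.1. Framework

For $j\notin S$, let $T_{jS}\in\{0,1\}$ be a test, with $1$ denoting rejection, and let $W_{jS}$ be a ranking statistic. The procedure is Algorithm K2.

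**Algorithm 1** (*TBFMS*). Start with $\hat S=\varnothing$. While some $j\notin\hat S$ has $T_{j\hat S}=1$, add such a $j$ with the largest $W_{j\hat S}$. Return $\hat s=|\hat S|$ and the least squares estimate $\hat\theta$ supported on $\hat S$.

Define
$$q_{jS}=\frac{Q_SX_j}{\|Q_SX_j\|},\qquad z_{jS}=|q_{jS}'y|,\qquad z_S^*=\max_{l\in S_0\setminus S}z_{lS},$$
with an empty maximum equal to zero. Adding $j$ to $S$ lowers the residual sum of squares by $z_{jS}^2$.

### 3.2. Formal Analysis

Fix $t\ge1$, $\delta\in(0,1]$ and an integer $B\ge1$. Set
$$k=30B^6s,\qquad R=7B\sqrt k\,t,\qquad K=\left\lceil\frac{3600B^3k^2}{s\delta^2}\right\rceil,\qquad L=1+\lfloor\log_2k\rfloor.$$
These constants are not optimized. Call $j\notin S$ *isolated from $S$* if
$$\|P_SX_j\|\le\delta,\qquad |X_j'v_S|\le\delta t,\qquad \|v_{S\cup\{j\}}\|\le R.$$

**Condition 1** (*Hypothesis Tests*). With probability at least $1-\pi$, the following hold, where $S$ ranges over sets with $|S|<k$ and $j,l\notin S$.

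1. *Power.* If $l\in S_0$ and $z_{lS}=z_S^*\ge\sqrt B\,t$, then $T_{lS}=1$.
2. *Minimal gain.* If $T_{jS}=1$, then $z_{jS}^2\ge t^2/B$.
3. *Continuity.* If $l\in S_0$, $T_{jS}=T_{lS}=1$ and $W_{jS}\ge W_{lS}$, then $z_{jS}^2\ge z_{lS}^2/B$.
4. *Marginal size.* At most $s$ covariates $j$ have $T_{jS}=1$ for some $S$ from which they are isolated.

**Condition 2** (*Regularity*). The bounds $\varphi_{\min}(2k)\ge1/B$, $\varphi_{\max}(K)\le B$, $\|a\|^2\le Bst^2$, $\log(2p)\le Bt^2$ and $k\log(33KL^2/k)\le st^2$ hold. Each nonempty nonrandom family $\mathcal F$ of sets of size at most $2k$ satisfies
$$\mathrm P\Big(\max_{U\in\mathcal F}\|P_U\varepsilon\|^2>B(k+t^2+\log|\mathcal F|)\Big)\le\pi.\tag{1}$$

**Theorem 2.** *Under Conditions 1 and 2, with probability at least $1-3\pi$, Algorithm 1 satisfies*
$$\hat s<k=30B^6s\qquad\text{and}\qquad \mathbb E_n[(x_i'\hat\theta-x_i'\theta_0)^2]^{1/2}\le4Bt\sqrt{k/n}.$$

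An isolated covariate has $z_{jS}\le(|X_j'\varepsilon|+\delta t)/\sqrt{1-\delta^2}$, and the right side does not involve $S$. This is why a correction for $p$ tests suffices in part 4. False rejections at other pairs $(j,S)$ are allowed in any number.

The difference from Condition K2 can be large. Take standard normal disturbances and orthonormal vectors $E_j$. Let $X_j=E_j$ for $j>1$, let
$$X_1=2^{-1/2}\Big(E_1+s^{-1/2}\sum_{l=2}^{s+1}E_l\Big),$$
and let $\mu$ be orthogonal to $E_1,\dots,E_{s+1}$. The eigenvalues of $G$ lie between $1-2^{-1/2}$ and $1+2^{-1/2}$. At $S=\{2\le l\le s+1:E_l'\varepsilon<0\}$, the null statistic $z_{1S}$ has order $\sqrt s$. Simultaneous size control therefore forces a common critical value for the $z_{jS}$ to have order at least $\sqrt s$. Condition 1 permits order $\sqrt{\log p}$.

Theorem 2 does not formally contain Theorem K4, which uses population gains and needs no maximal eigenvalue for its sparsity bound.

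## 4. Example and Sharpness

### 4.1. Heteroskedastic Disturbances

For $u,w\in\mathbb R^n$ write $\|w\|_u=(\sum_iu_i^2w_i^2)^{1/2}$. By partitioned regression, the absolute Huber–Eicker–White $t$-statistic for adding $j$ to $S$ is
$$W_{jS}^{\rm het}=z_{jS}/\omega_{jS},\qquad \omega_{jS}=\|Q_{S\cup\{j\}}y\|_{q_{jS}}.$$

**Definition 2** (*Bonferroni Tests*). For $\alpha\in(0,1/2]$ and a fixed $c_\tau\ge1$, let
$$T_{jS}=1\iff W_{jS}^{\rm het}\ge t:=c_\tau\Phi^{-1}(1-\alpha/p).$$
*Ranking by significance* takes $W_{jS}=W_{jS}^{\rm het}$. *Ranking by fit* takes $W_{jS}=z_{jS}$.

With $c_\tau=1$, these are the procedures of Definitions K2 and K3. Below, $p$, $s$, $\alpha$ and the distribution of the data may vary with $n$.

**Condition 3** (*Regularity under Heteroskedasticity*).

1. The $\varepsilon_i$ are independent with mean zero, variances bounded away from zero, and bounded fourth moments. Also $\max_ia_i^2=O(s\log(p/\alpha)/n)$.
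2. $\max_j\mathbb E_n[x_{ij}^{12}]=O(1)$, $s^3\log^3(p/\alpha)=o(n)$ and $s/\alpha\to\infty$.
3. $\varphi_{\min}(K_n)^{-1}=O(1)$ for some $K_n$ with $K_n/s\to\infty$.

**Condition 4** (*Omitted Signal*). $\|Q_{S\cup\{l\}}f\|_{q_{lS}}=O(1)$ uniformly over $|S|<K_n$ and $l\in S_0\setminus S$.

Condition 4 is used only for ranking by significance, where it bounds the standard errors above. The proof of Theorem K5 uses such a bound too (Lemma K14), although Condition K4 does not explicitly restrict the signal. Here it is an explicit hypothesis. By Cauchy–Schwarz, it holds if $\mathbb E_n[(x_i'\theta_0)^2]=O(1)$ and combinations of $K_n+s$ covariates have uniformly bounded uncentered sample kurtosis.

Let
$$\Lambda=\frac{\log(p/\alpha)}{\log(s/\alpha)},\qquad \Lambda_*=\begin{cases}\Lambda,&c_\tau=1,\\ 1,&c_\tau>1.\end{cases}$$

**Theorem 3.** *Assume Condition 3, and suppose $\varphi_{\max}(K_n')=O(1)$ for some $K_n'$ with $K_n'/(s\Lambda_*^2)\to\infty$. Run Algorithm 1 with the tests of Definition 2. If ranking is by significance, assume Condition 4 as well. Then there is a constant $C$ such that, with probability $1-o(1)$,*
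$$\hat s\le Cs,\qquad \mathbb E_n[(x_i'\hat\theta-x_i'\theta_0)^2]+\|\hat\theta-\theta_0\|^2\le C\,\frac{s\log(p/\alpha)}n.$$

Random covariates are covered by conditioning, provided the hypotheses hold conditionally, with fixed constants, on events of probability $1-o(1)$.

The hypotheses of Theorem K5 imply Condition 3, after rescaling the covariates and taking $a_i=\mathrm E[y_i\mid x_i]-x_i'\theta_0$. They also give the required maximal eigenvalue bound whenever $c_\tau>1$ or $\Lambda=O(1)$. Neither the $\ell_1$ assumption nor the growth condition $K_n^4\log^3p=o(n)$ is needed. Since $\Lambda=1+o(\log p)$, the order $K_n'=s\log^2p$ always suffices when $p\to\infty$.

### 4.2. Sharpness at the Bonferroni Value

**Theorem 4.** *Let $p\le n$, $s/\alpha\to\infty$ and $\Lambda\to\infty$. There are data-generating processes with $|S_0|=s$, bounded covariates, $a=0$ and standard normal disturbances such that:*

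1. *Conditions 3, 4 and K4 hold. Moreover, $\varphi_{\max}(K)$ and $\varphi_{\min}(K)^{-1}$ are bounded along every sequence $K=O(s\Lambda^2)$.*
2. *For $c_\tau=1$ and either ranking, there is $c>0$ such that, with probability $1-o(1)$,*
$$\hat s\ge cMs,\qquad \mathbb E_n[(x_i'\hat\theta-x_i'\theta_0)^2]\ge cM\,\frac{s\log(p/\alpha)}n,$$
*where $M=\min\{\Lambda,s/\alpha\}\to\infty$.*

For example, $p=n$, $s=1$ and $\alpha=1/\log n$ are allowed by Theorem K5. The unadjusted tests can then select at least a constant times $\log n/\log\log n$ covariates.

Theorem 4 can also be applied along subsequences. Hence, for $p\le n$ and under Condition 4, the hypotheses of Theorem K5 guarantee its rates for the unadjusted tests if and only if $\log p=O(\log(s/\alpha))$.

## 5. Conclusion

TBFMS attains the Lasso rate with a model of size $O(s)$ without correcting its tests for the choice of working model. Any fixed inflation of the Bonferroni value suffices. Without inflation, undetected signals can push many irrelevant covariates over the threshold, and $s\Lambda^2$ is the critical order for the sparse eigenvalue bound that prevents this.

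## Appendix A. Proofs

### A.1. Proof of Theorem 1

Assume $k\le p$, since otherwise nothing is reachable. Fix a reachable $A$, with its ordering and its vector $y$. The proof constructs a message from which $A$ can be recovered by a decoder who knows only the $X_j$, $\mu$ and the parameters.

The following fact is used twice:
$$\sum_\nu\|w_\nu\|^2\le H\quad\Longrightarrow\quad\#\Big\{j:\sum_\nu(X_j'w_\nu)^2>BH/K\Big\}<K.\tag{2}$$
It holds because $\sum_{j\in J}(X_j'w)^2\le B\|w\|^2$ whenever $|J|=K$.

#### A.1.1. Epochs and Blocks

The increments $d_m=v_m-v_{m-1}=-(P_{A_m}-P_{A_{m-1}})y$, for $k_0<m\le k$, are orthogonal and satisfy $\sum_m\|d_m\|^2\le R^2$. Give step $m$ the weight $1/k+\|d_m\|^2/R^2$. The weights total at most $2$.

Partition $(k_0,k]$ into consecutive *epochs* $(b,b^+]$, closing an epoch as soon as its weight exceeds $L^{-2}$ or step $k$ is reached. There are at most $2L^2+1\le3L^2$ epochs. Each satisfies
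$$b^+-b\le k/L^2+1,\qquad \sum_{b<m<b^+}\|d_m\|^2\le R^2/L^2.\tag{3}$$

The *blocks* of an epoch are the intervals $I=(b+\nu2^h,\,b+(\nu+1)2^h]$, with integers $\nu,h\ge0$, that lie in $(b,b^+-1]$. Put $u_I=\sum_{m\in I}d_m$. Each step belongs to at most $L$ blocks. For $b\le m<b^+$, the binary expansion of $m-b$ partitions $(b,m]$ into a family $D(m)$ of at most $L$ blocks. With $u_*=-P_A(y-\mu)$,
$$v_m=v_b+\sum_{I\in D(m)}u_I,\qquad v_b=Q_{A_b}\mu+P_{A_b}u_*.\tag{4}$$
Stack $u_*$ and the vectors $L^{-1/2}u_I$ from all epochs into one vector $u$. Orthogonality of the increments gives $\|u\|^2\le2R^2$.

Now let $b\le m<b^+$ and $A_m\subseteq J\subseteq A_{b^+}$. Define $\psi_j$, of the same shape as $u$, to have $*$-component $P_{A_b}X_j$, to have $I$-component $L^{1/2}(P_J-P_{A_b})X_j$ for each $I\in D(m)$, and to vanish elsewhere. Each $u_I$ with $I\in D(m)$ lies in the range of the projection $P_J-P_{A_b}$. So (4) gives
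$$X_j'v_m=X_j'Q_{A_b}\mu+\langle\psi_j,u\rangle.\tag{5}$$

Both $\|\psi_j\|^2$ and $\|P_{A_m}X_j\|^2$ are at most
$$N_J(j)=\|P_{A_b}X_j\|^2+L^2\|(P_J-P_{A_b})X_j\|^2.$$
Let $\kappa=4Bk/K\le\delta^2$. Call $j$ *heavy* if $N_J(j)>\kappa$, and *light* otherwise.

#### A.1.2. Decoding

The message begins with $A_{k_0}$, the epoch endpoints, and the pairs $(m,j_{m+1})$ for exceptional $m$. The decoder sets $J=A_{k_0}$ and $\hat u=0$, and then runs rounds $m=k_0,\dots,k-1$.

Suppose that at the start of round $m$, where $b\le m<b^+$, it knows $A_b$ and holds a set $J$ with $A_m\subseteq J\subseteq A_{b^+}$. It can then compute $\psi_j$, $N_J(j)$ and the predictions
$$g_j=X_j'Q_{A_b}\mu+\langle\psi_j,\hat u\rangle.$$
The round has two parts.

1. *Corrections.* While some light $j$ has $|X_j'v_m-g_j|>\gamma/3$, the message records $(m,j,\sigma)$, where $\sigma$ is the sign of $X_j'v_m-g_j$. The decoder adds $\sigma\gamma\psi_j/(3\kappa)$ to $\hat u$ and recomputes the predictions.
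2. *Questions.* The decoder lists, in increasing order, the $j\notin J$ that have not yet been asked about in this epoch and that are heavy or have $|g_j|>2\gamma/3$. For each, one bit of the message says whether $j\in A_{b^+}$. The positive answers are then added to $J$, as is $j_{m+1}$ if $m$ is exceptional.

By (5), each correction lowers $\|\hat u-u\|^2$ by at least
$$2\cdot\frac{\gamma}{3\kappa}\cdot\frac\gamma3-\Big(\frac\gamma{3\kappa}\Big)^2\kappa=\frac{\gamma^2}{9\kappa}.$$
All rounds together therefore contain at most $18\kappa R^2/\gamma^2\le s$ corrections.

After round $m$, the index $j=j_{m+1}$ is in $J$. To check this, suppose $m$ is not exceptional and $j$ was not already in $J$. Then $j$ has not been asked about in this epoch. If it is heavy, it is asked about now. If it is light, then $\|P_{A_m}X_j\|\le\delta$, so $|X_j'v_m|>\gamma$. Hence $|g_j|>2\gamma/3$, and again it is asked about.

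The induction therefore continues, with $J=A_{b^+}$ at the end of each epoch. The decoder ends with $J=A$.

#### A.1.3. Counting Messages

Fix an epoch. Any index that is heavy during it has $N_{A_{b^+}}(j)>\kappa$. Expand the two projections in $N_{A_{b^+}}$ in orthonormal bases. By (3) and $L^2\le2k$, the resulting vectors have total squared norm at most
$$b+L^2(b^+-b)\le2k+L^2\le4k.$$
By (2), fewer than $K$ indices are ever heavy in this epoch.

A light index asked about in round $m$ has $|X_j'v_m|>\gamma/3$. By (4),
$$\gamma^2/9<2(X_j'v_b)^2+2L\sum_I(X_j'u_I)^2,$$
where the sum runs over all blocks of the epoch. By (3), $2\|v_b\|^2+2L\sum_I\|u_I\|^2\le4R^2$. Since $\gamma^2/9\ge4BR^2/K$, (2) shows that there are fewer than $K$ such indices.

The answers from all epochs, padded with zeros, thus form a string of length $6KL^2$ with at most $k$ ones. There are at most $(6eKL^2/k)^k$ such strings. There are at most $p^{k_0}$ initial sets and $2^k$ choices of endpoints. The exceptional pairs and the corrections each admit at most $(2kp+1)^s\le(2p)^{2s}$ lists. Multiplying, and using $12e<33$, proves the theorem. ∎

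### A.2. Proof of Theorem 2

Write $f=\sum_{j\in S_0}\beta_jX_j$ and $h_S=f-P_Sy$, so that $Q_Sy=\bar\varepsilon+h_S$. For $|S|<k$, orthogonality of the residual and the eigenvalue bound give
$$(Q_Sy)'h_S\le z_S^*\sum_{j\in S_0\setminus S}|\beta_j|,\qquad \|h_S\|^2\ge B^{-1}\sum_{j\in S_0\setminus S}\beta_j^2.\tag{6}$$

**Lemma 1.** *For $|S|<k$, $\|h_S\|\le\sqrt{Bs}\,z_S^*+\|P_{S\cup S_0}\bar\varepsilon\|$.*

*Proof.* Apply (6) and Cauchy–Schwarz to $\|h_S\|^2=(Q_Sy)'h_S-\bar\varepsilon'h_S$. ∎

Work on the event in Condition 1. Let $A_m$ be the model after $m$ steps, let $r_m=Q_{A_m}y$, and let $z_m=(\|r_{m-1}\|^2-\|r_m\|^2)^{1/2}$. For $1\le m\le\min\{k,\hat s\}$,
$$z_m^2\ge t^2/B,\qquad z^*_{A_{m-1}}\le Bz_m.\tag{7}$$
The second inequality follows from parts 1 and 3 of Condition 1 when $z^*_{A_{m-1}}\ge\sqrt B\,t$, and from the first inequality otherwise.

Put $k_0=4B^3s$. The next auxiliary bound is of the type established by Zhang (2011) and Livshitz and Temlyakov (2014). A direct proof is included.

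**Lemma 2.** *If $\hat s\ge k_0$, then $\|r_{k_0}\|\le\|\bar\varepsilon\|$.*

*Proof.* Let $F_m=\|r_m\|^2-\|\bar\varepsilon\|^2=2r_m'h_{A_m}-\|h_{A_m}\|^2$. By (6) and (7),
$$F_{m-1}\le\sum_{j\in S_0\setminus A_{m-1}}\big(2B|\beta_j|z_m-\beta_j^2/B\big).$$
Let $w_0=0$ and $w_m=\max_{l\le m}1/z_l$. The difference $w_m^2-w_{m-1}^2$ is nonnegative and vanishes unless $z_m=1/w_m$. Hence $(w_m^2-w_{m-1}^2)z_m\le2(w_m-w_{m-1})$.

Multiply the display by $w_m^2-w_{m-1}^2$ and sum over $m\le k_0$. Let $m(j)$ be the last $m\le k_0$ with $j\notin A_{m-1}$. The right side is at most
$$\sum_{j\in S_0}\big(4B|\beta_j|w_{m(j)}-\beta_j^2w_{m(j)}^2/B\big)\le4B^3s=k_0.$$
By summation by parts, the left side equals
$$\sum_{m\le k_0}w_m^2z_m^2+w_{k_0}^2F_{k_0}\ge k_0+w_{k_0}^2F_{k_0}.$$
Thus $F_{k_0}\le0$. ∎

Apply (1) to two families. The first consists of all sets of size at most $2k$, of which there are at most $(2p)^{2k}$. It yields
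$$\|P_U\varepsilon\|\le2B\sqrt k\,t,\qquad \|P_U\bar\varepsilon\|\le3B\sqrt k\,t\qquad(|U|\le2k).\tag{8}$$

The second consists of the sets $A\cup S_0$ with $A$ reachable, for $\gamma=\delta t$. It is ignored if empty. Theorem 1 applies because $72\cdot49<3600$, and it gives $\log|\mathcal F|\le(4B^4+4B+1)st^2$. Condition 2 implies $k\le st^2$. Hence
$$\|P_{A\cup S_0}\varepsilon\|^2\le11B^5st^2\quad\text{for every reachable }A.\tag{9}$$
The event in Condition 1, (8) and (9) hold together with probability at least $1-3\pi$.

Suppose that $\hat s\ge k$ on this event, and put $U=A_k\cup S_0$. For $k_0\le m\le k$, Lemma 2 and $Q_Ur_m=Q_U\bar\varepsilon$ give $\|P_Ur_m\|\le\|P_U\bar\varepsilon\|$. Consequently
$$\|v_{A_m}\|=\|a+P_U(r_m-\bar\varepsilon)\|\le R$$
and
$$\|v_{A_k}-v_{A_{k_0}}\|^2=\sum_{m=k_0+1}^kz_m^2\le\|P_U\bar\varepsilon\|^2\le R^2.\tag{10}$$
These bounds and (8) verify part 1 of Definition 1. Marginal size then verifies part 2. So $A_k$ is reachable, and (7), (9) and (10) give
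$$(k-k_0)t^2/B\le2\|P_U\varepsilon\|^2+2\|a\|^2\le24B^5st^2.$$
This implies $k\le28B^6s$, a contradiction.

Hence $\hat s<k$. No test rejects at $\hat S$, so power gives $z^*_{\hat S}<\sqrt B\,t$. Lemma 1 and (8) give $\|h_{\hat S}\|\le4B\sqrt k\,t$. Divide by $\sqrt n$. ∎

### A.3. Proof of Theorem 3

The proof verifies Conditions 1 and 2 with $\pi=o(1)$, a sufficiently large fixed $B$, and $\delta$ a small multiple of $1/\Lambda_*$. The positive constants $c,C$ do not depend on $B$. The $O$ and $o$ terms may.

Note that $t^2\sim2c_\tau^2\log(p/\alpha)\to\infty$, $s^3t^6=o(n)$ and $\Lambda_*=O(t^2)$. Also $k=O(s)$, $K=O(s\Lambda_*^2)$ and $\log(33KL^2/k)=O(\log t)$. So the deterministic parts of Condition 2 hold for large $B$ and all large $n$.

#### A.3.1. Moment Bounds

Call $w\in\mathbb R^n$ *sparse* if it lies in the span of at most $2k$ of the $X_j$. Its coefficients then have $\ell_1$ norm $O(\sqrt s)\|w\|$. Since $\sum_iX_{ij}^4=O(1/n)$, all sparse $u,w$ satisfy
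$$\sum_iw_i^4=O(s^2/n)\|w\|^4,\qquad \|w\|_u=O(sn^{-1/2})\|u\|\|w\|.\tag{11}$$
In particular,
$$\|w\|_u+\|a\|_u=o(t^{-2})\quad\text{if }\|u\|\le1\text{ and }\|w\|=O(\sqrt s\,t).\tag{12}$$

The twelfth moment bound gives $\max_{i,j}X_{ij}^2=O(n^{-5/6})$. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathrm E\max_{j,l}\Big|\sum_i(\varepsilon_i^2-\mathrm E\varepsilon_i^2)X_{ij}X_{il}\Big|\le C\sqrt{\log 2p}\,\max_{i,j}X_{ij}^2\Big(\sum_i\mathrm E\varepsilon_i^4\Big)^{1/2}=O(tn^{-1/3}).\tag{13}$$
Since $stn^{-1/3}\to0$, with probability $1-o(1)$,
$$\|\varepsilon\|_w\le C\|w\|\quad\text{for all sparse }w.\tag{14}$$

To prove (1), put $N(w)=\max_{U\in\mathcal F}\|P_Uw\|$. An independent copy $\tilde\varepsilon$ of $\varepsilon$ has $\|P_U\tilde\varepsilon\|\le C\sqrt k$ with probability at least $1/2$ for each fixed $U$, by Markov's inequality. Therefore, with independent random signs $\sigma_i$,
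$$\mathrm P\big(N(\varepsilon)>2x+C\sqrt k\big)\le2\,\mathrm P\big(N(\varepsilon-\tilde\varepsilon)>2x\big)\le4\,\mathrm P\big(N((\sigma_i\varepsilon_i)_i)>x\big).$$
Condition on an $\varepsilon$ satisfying (14). A $1/2$-net of each unit sphere and Hoeffding's inequality bound the last probability by $|\mathcal F|5^{2k}e^{-cx^2}$. Taking $x^2=C(k+t^2+\log|\mathcal F|)$ proves (1), with $\pi=o(1)$ uniformly in $\mathcal F$. From now on, work on the event where (8) and (14) hold.

#### A.3.2. Gain, Continuity and Power

Write $S'=S\cup\{j\}$ and $q=q_{jS}$. Since $Q_{S'}y=\varepsilon+Q_{S'}f+a-P_{S'}\bar\varepsilon$, (8) and (12) give, uniformly,
$$\omega_{jS}=\|\varepsilon+Q_{S'}f\|_q+o(1).\tag{15}$$

For every real $b$, $\mathrm E(\varepsilon_i+b)^4\le C(\mathrm E(\varepsilon_i+b)^2)^2$. The Paley–Zygmund inequality therefore gives $c_0>0$ with $\mathrm P(|\varepsilon_i+b|\ge c_0)\ge c_0$ for all $i$ and $b$. For any nonrandom vector $b$, Hoeffding's inequality and (11) yield
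$$\mathrm P\Big(\sum_iq_i^2\,1\{|\varepsilon_i+b_i|\ge c_0\}<c_0/2\Big)\le\exp\big(-n/O(s^2)\big).$$
There are at most $(2p)^k=\exp(o(n/s^2))$ pairs $(j,S)$. Take first $b=Q_{S'}f$, and then $b=0$ with $S=\varnothing$. With probability $1-o(1)$,
$$\omega_{jS}\ge c\quad\text{and}\quad\omega_j:=\|\varepsilon\|_{X_j}\ge c\qquad\text{for all }|S|<k,\ j\notin S.\tag{16}$$
This proves minimal gain.

Continuity is immediate for ranking by fit. For ranking by significance, Condition 4, (14) and (15) give $\omega_{lS}\le C$ for $l\in S_0$. Then $W_{jS}\ge W_{lS}$ implies $z_{jS}\ge(c/C)z_{lS}$.

For power, suppose $z_{lS}=z_S^*\ge\sqrt B\,t$. Lemma 1 and (8) give $\|h_{S\cup\{l\}}\|\le\|h_S\|+z_{lS}=O(\sqrt s\,z_{lS})$. By (11), (12) and (14),
$$t\,\omega_{lS}=t\,\|\bar\varepsilon+h_{S\cup\{l\}}\|_{q_{lS}}\le Ct+o(z_{lS})\le z_{lS}$$
for large $B$ and $n$. So $T_{lS}=1$.

#### A.3.3. Marginal Size

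Jing, Shao and Wang (2003) prove the following. Let $\zeta_i$ be independent and centered with finite third moments, and let $d=(\sum\mathrm E\zeta_i^2)^{1/2}/(\sum\mathrm E|\zeta_i|^3)^{1/3}$. For $0\le x\le d$,
$$\mathrm P\Big(\sum\zeta_i\ge x\big(\textstyle\sum\zeta_i^2\big)^{1/2}\Big)=(1-\Phi(x))\big(1+O((1+x)^3/d^3)\big),$$
with an absolute implied constant.

Apply this to $\zeta_i=\pm X_{ij}\varepsilon_i$, for which $d\ge cn^{1/6}$, at
$$t_0=\Phi^{-1}(1-\sqrt{s\alpha}/p)\le t=o(n^{1/6}).$$
Here $t_0\to\infty$, since $\sqrt{s\alpha}/p\le\sqrt{\alpha/s}$. The expected number of $j$ with $|X_j'\varepsilon|>t_0\omega_j$ is at most $(2+o(1))\sqrt{s\alpha}=o(s)$. With probability $1-o(1)$, there are at most $s$ such indices.

Next,
$$t_0\le t(1-c/\Lambda_*).\tag{17}$$
This is clear if $c_\tau>1$. If $c_\tau=1$, use the fact that the normal hazard rate at $x\ge0$ lies in $[x,x+1]$. Integrating it over $[t_0,t]$ gives $\frac12\log(s/\alpha)\le2t(t-t_0)$. Since $t^2\le2\log(p/\alpha)$, it follows that $t-t_0\ge t/(8\Lambda)$.

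Suppose now that $|X_j'\varepsilon|\le t_0\omega_j$ and that $j$ is isolated from $S$. Cancelling $\|Q_SX_j\|$ gives
$$W_{jS}^{\rm het}=\frac{|X_j'\varepsilon+X_j'v_S|}{\|\varepsilon+v_{S'}\|_{Q_SX_j}}.$$
The numerator is at most $t_0\omega_j+\delta t$. The vector $v_{S'}-a$ is sparse with norm $O(\sqrt s\,t)$. By (12), (14) and the triangle inequality in each argument, the denominator is at least
$$\omega_j-\|\varepsilon\|_{P_SX_j}-\|v_{S'}\|_{Q_SX_j}\ge\omega_j-C\delta-o(t^{-2}).$$

Take $\delta=c_1/\Lambda_*$, so that the last term is $o(\delta)$. For a small enough constant $c_1$, (16) and (17) give
$$W_{jS}^{\rm het}\le\frac{t_0+C\delta t}{1-C\delta}<t.$$
This proves marginal size. Theorem 2 now gives the sparsity and prediction bounds. The coefficient bound follows from $\varphi_{\min}(2k)\ge1/B$. ∎

### A.4. Proof of Theorem 4

#### A.4.1. Construction

Since $\Lambda\to\infty$, $s/\alpha=p^{o(1)}$ and $t^2\sim2\log p$. In this proof only, put
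$$\lambda=\frac{20\log(s/\alpha)}{t^2}\sim\frac{10}\Lambda,\qquad \rho=\frac\lambda{\sqrt s},\qquad k=\Big\lfloor\frac s{100}\min\Big\{\frac1\lambda,\frac s\alpha\Big\}\Big\rfloor.$$
Then $k$ has order $Ms$, $k=n^{o(1)}$, and $\lambda\ge c/\log n$.

Choose orthonormal $E_1,\dots,E_p\in\mathbb R^n$ with entries bounded by $\sqrt{2/n}$, for example from the discrete cosine basis. Let $\bar E=s^{-1/2}\sum_{j\le s}E_j$, and set
$$X_j=E_j\ \ (j\le s),\qquad X_j=\rho\bar E+\sqrt{1-\rho^2}\,E_j\ \ (j>s),\qquad f=\frac t2\sum_{j\le s}X_j.$$
The covariates $x_{ij}=\sqrt nX_{ij}$ are bounded.

Split a $K$-sparse coefficient vector $u$ into its first $s$ coordinates $u^{(1)}$ and the rest $u^{(2)}$. Then
$$u'Gu=\big\|u^{(1)}+\rho s^{-1/2}(\mathbf 1'u^{(2)})\mathbf 1\big\|^2+(1-\rho^2)\|u^{(2)}\|^2.$$
The perturbation of $u^{(1)}$ has norm at most $\rho\sqrt K\|u^{(2)}\|$. Both eigenvalue bounds follow when $\rho^2K=O(1)$, that is, when $K=O(s\Lambda^2)$.

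Every off-diagonal entry of $G$ is at most $\lambda/s\le1/(100k)$. Between two covariates outside $S_0$, it equals $\lambda^2/s$. Diagonal dominance gives $\varphi_{\min}(2k)\ge0.98$. It also shows that regressing one covariate on fewer than $k$ others gives coefficients of $\ell_1$ norm at most $1/99$.

For $w$ in the span of at most $2k$ covariates, bounded entries and (13) give, uniformly with probability $1-o(1)$,
$$\max_i|w_i|=O(\sqrt{k/n})\|w\|,\qquad \|\varepsilon\|_w=(1+O(n^{-1/4}))\|w\|.\tag{18}$$
The first relation gives Condition 4, because $\|f\|=n^{o(1)}$. The second gives the lower sparse eigenvalue bound for $\mathbb E_n[\varepsilon_i^2x_ix_i']$ required in Condition K4. The growth conditions hold because $k$ and $t$ are $n^{o(1)}$. Part 1 follows with $K_n=k$.

#### A.4.2. The Selection Path

The variables $\xi_j=E_j'\varepsilon$ are independent standard normals. With probability $1-o(1)$, $\max_j|\xi_j|\le1.5t$ and $\max_{j\le s}|\xi_j|\le2\sqrt{\log(s/\alpha)}=o(t)$. Then, uniformly,
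$$X_j'y=t(\tfrac12+o(1))\ \ (j\le s),\qquad X_j'y=\xi_j+\lambda t(\tfrac12+o(1))\ \ (j>s).$$
In particular, $\max_j|X_j'y|\le1.6t$. Hence $\|f-P_{S\cup\{j\}}y\|=O(\sqrt k\,t)$ for $|S|<k$, and (18) gives $\omega_{jS}=1+o(\lambda)$ uniformly.

Let $H=\{j>s:\xi_j\ge t(1-\lambda/4)\}$. Its size is binomial. By the lower bound on the normal hazard rate, for large $n$,
$$\mathrm E|H|\ge(p-s)\frac\alpha p\exp\Big(\frac{\lambda t^2}4\Big(1-\frac\lambda4\Big)\Big)\ge s(s/\alpha)^3.$$
So $|H|\ge k$ with probability $1-o(1)$.

Suppose $|S|<k$ and $S\cap S_0=\varnothing$. By diagonal dominance, the least squares coefficients of $y$ on $(X_l)_{l\in S}$ are at most $2t$ in absolute value. Therefore $|X_j'P_Sy|\le t/50$ for $j\in S_0$, and $|X_j'P_Sy|\le\lambda t/50$ for $j\notin S\cup S_0$. It follows that
$$z_{jS}\le0.6t\quad(j\in S_0),\qquad z_{jS}\ge t(1+\lambda/5)\quad(j\in H\setminus S).$$
Thus no covariate in $S_0$ is significant, while some covariate outside $S_0$ is.

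By induction, under either ranking, the algorithm makes at least $k$ selections. Each of the first $k$ lowers the residual sum of squares by at least $(1-o(1))t^2$. Let $A_k\subseteq\hat S$ be the set of these selections. Then
$$\|P_{\hat S}y-f\|\ge\|P_{A_k}y\|-\|f\|\ge(1-o(1))\sqrt k\,t-\sqrt s\,t/2\ge\sqrt k\,t/2.$$
Since $k$ has order $Ms$ and $t^2\sim2\log(p/\alpha)$, part 2 follows. ∎

## References

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Davies, L. and Dümbgen, L. (2022). Covariate selection based on a model-free approach to linear regression with exact probabilities. arXiv:2202.01553.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Annals of Probability* 31, 2167–2215.

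Kapetanios, G., Sarafidis, V. and Ventouri, A. (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 167–172.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica* 88, 2147–2173. arXiv:1512.02666.

Livshitz, E. and Temlyakov, V. (2014). Sparse approximation and recovery by greedy algorithms. *IEEE Transactions on Information Theory* 60. arXiv:1303.3595.

Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata* 12, 615–622.

Somani, R., Gupta, C., Jain, P. and Netrapalli, P. (2018). Support recovery for orthogonal matching pursuit: upper and lower bounds. *NeurIPS*.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory* 57. arXiv:1005.2249.
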